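# How regular can an attractive saturated Gibbs point process be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the saturated pairwise interaction Gibbs point process of Flint et al. (2022), a positive interaction coefficient is read as a sign of clustering. We examine how far this reading can be justified, for one unmarked species with a short-range potential and no covariates. We measure dispersion by the variance-to-mean ratio of the number of points in a large window, averaged over an interval of intercepts. If the potential is a smooth convex function of $r^{2q}$, with $q\ge1$, this ratio is at least $1/q$ for every positive coefficient and every saturation parameter $N$. The bound is optimal up to a constant factor. For a fixed positive coefficient and $N\to\infty$, the smallest ratio has exact order $1/\log N$ for the square bump potential, and is $O(N^{-3/5}\log N)$ for Geyer's process. Finally, for every $N$ and weak coupling, the $L$-function of Geyer's process contradicts the sign of the coefficient at all distances once the mean number of neighbours passes a sharp threshold, which is below $N+2.5$.

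## 1. Introduction

Gibbs point processes appeal to ecologists because their parameters seem easy to interpret: a positive coefficient should produce clumps, and a negative one should produce even spacing. A purely attractive pairwise interaction cannot be normalised, so Geyer (1999) capped the number of neighbours that each point can benefit from. Rajala et al. (2018) carried this idea over to many species. Flint et al. (2022) extended it to smooth potentials, with each individual interacting through its $N$ strongest links.

One of the criteria by which Flint et al. assess their model is that the intra-species coefficients should reveal clustering or regularity (their Section 6.3). Their evidence is empirical. With the square bump potential and $N=2$, they find a positive short-range coefficient for 86% of the species that the $L$-function flags as clustered. It is natural to ask whether this agreement can be turned into a theorem and, if not, how badly it can fail.

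Earlier work does not settle the question. It has been noticed that the conditional intensity of Geyer's process need not be monotone (e.g. Jansson and Cronie, 2024), but this says nothing about the sign of its correlations. The closest results are the variance lower bounds of Ginibre (1967) for pair potentials, and of Dereudre and Flimmel (2024) for a wider class that includes nearest-neighbour interactions. They show that the variance has the order of the volume, with a constant that depends on the parameters, and they do not decide between clustering and regularity. Physicists know that bounded *repulsive* pair potentials can form clusters (Likos et al., 2001). Recent work on saturated interactions concerns phase transitions (Dereudre and Renaud-Chan, 2026). We know of no earlier proof that a positive saturated interaction can produce regularity.

We show that, for a single species, the answer depends on how flat the potential is. Theorem 1 bounds the averaged dispersion from below. For the exponential potential, it shows that attraction never gives less dispersion than a Poisson process. Theorem 2 shows that this fails, for every $N$ and every positive coefficient, as soon as $1-\varphi(r)=o(r^2)$ at the origin. Theorem 3 constructs examples with large $N$ that match Theorem 1 up to constants. In particular, Geyer's process with any fixed positive coefficient can have an arbitrarily small variance-to-mean ratio. Theorem 4 treats the $L$-function itself at weak coupling, and covers the square bump with $N=2$ at high intensity.

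Section 2 sets up the model. Section 3 contains the lower bound, Section 4 the examples and Section 5 the result on the $L$-function. Three technical lemmas are proved in the supplementary material that follows the discussion.

## 2. Mathematical specification

### 2.1 Notation

The window $W\subset\mathbb R^2$ is a square of area $|W|$, and $W\to\infty$ means that its side tends to infinity. A configuration $\omega$ is a finite subset of $W$ with $|\omega|$ points. For $x\in\omega$, let $d_k(x)$ be the distance from $x$ to its $k$-th nearest neighbour in $\omega$, or $\infty$ if there is none. We write $B(x,r)$ for the closed disc, and $D_xf(\omega)=f(\omega\cup\{x\})-f(\omega)$.

### 2.2 Potential functions

A potential is a left-continuous, non-increasing function $\varphi:[0,\infty)\to[0,1]$ with $\varphi(0+)=1$, $\varphi(\infty)=0$ and $\varphi(r)<1/2$ for $r>R$. We express its deficit as a function of area, $\Psi(\pi r^2):=1-\varphi(r)$.

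Table 1 lists the potentials that we use. The three short-range potentials of Flint et al. are the square bump, the step, and the exponential $\varphi_{1/2}$. The step gives Geyer's process.

**Table 1.** Potentials and their deficits. In each row, $s_0$ is a constant multiple of $R^2$.

| Potential | $\varphi(r)$ | $\Psi(s)$ |
|---|---|---|
| Power $\varphi_q$, $q>0$ | $2^{-(r/R)^{2q}}$ | $1-\exp(-(s/s_0)^q)$ |
| Square bump | $1-2^{-R^2/r^2}$ | $\exp(-s_0/s)$ |
| Step | $\mathbf 1_{[0,R]}(r)$ | $\mathbf 1\{s>s_0\}$ |

### 2.3 Model

We take the model of Flint et al. with one species and no marks, covariates or medium-range term. Its density with respect to the unit rate Poisson process on $W$ is proportional to

$$\exp\bigl(\beta|\omega|+\alpha T(\omega)\bigr),\qquad T(\omega):=\sum_{x\in\omega}\sum_{k=1}^N\varphi(d_k(x)).$$

Put $\Lambda:=e^{\beta+\alpha N}$ and $U(\omega):=N|\omega|-T(\omega)=\sum_{x}\sum_{k\le N}\Psi(\pi d_k(x)^2)$. The partition function is

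$$Z_W=\sum_{n\ge0}\frac{\Lambda^n}{n!}\int_{W^n}e^{-\alpha U(\{x_1,\dots,x_n\})}\,dx_1\cdots dx_n. \tag{1}$$

For $\alpha\ge0$ the pressure $P(\beta):=\lim_{W\to\infty}|W|^{-1}\log Z_W$ exists and is convex, by Lemma A.

### 2.4 Two measures of clustering

The index of dispersion, and its average over a compact interval $I$ of intercepts, are

$$S_W(\beta):=\frac{\operatorname{Var}|\omega|}{\mathbb E|\omega|},\qquad \overline S_W(I):=\frac1{|I|}\int_IS_W(\beta)\,d\beta .$$

Both equal $1$ for a Poisson process. Larger values indicate clustering and smaller values regularity.

At finite distances we use the pair correlation function $g_W$, through

$$\Delta_W(x,r):=\int_{B(x,r)\cap W}\bigl(g_W(x,y)-1\bigr)\,dy .$$

For a stationary process in the plane this is $K(r)-\pi r^2$, which has the sign of $L(r)-r$.

## 3. Dispersion under attraction

### 3.1 A lower bound

The proof below differentiates the partition function twice under dilations of the window and discards a variance. Dilation is the classical device behind the virial theorem (Hansen and McDonald, 2013), and discarding the variance is a familiar way to bound an elastic modulus. The point here is that the resulting inequality closes, with no dependence on the intensity.

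**Theorem 1.** *Let $\chi(t):=\Psi(e^t)$ have two bounded continuous derivatives. Suppose that $\chi''\le q\chi'+\varepsilon$ for some $q\ge1$ and $\varepsilon\ge0$. Then, for all $N\ge1$, all $\alpha\ge0$ and every interval $I$,*

$$\liminf_{W\to\infty}\overline S_W(I)\ge\frac1{q+\varepsilon\alpha N}.$$

*In particular, the lower limit is at least $\min(1,1/q)$ for $\varphi_q$, and at least $1/(2+2\log(1+\alpha N))$ for the square bump.*

For $\varepsilon=0$, the inequality on $\chi$ says that $\varphi$ is a convex function of $r^{2q}$.

*Proof.* Put $Q:=q+\varepsilon\alpha N$, and let $G(\beta,\tau)$ be $\log Z_W$ for a square of area $e^\tau$. Rescaling (1) to the unit square gives

$$e^{G}=\sum_n\frac1{n!}\int_{[0,1]^{2n}}e^{\Phi},\qquad \Phi=(\beta+\alpha N+\tau)n-\alpha\sum_{i\le n}\sum_{k\le N}\chi(\tau+t_{ik}).$$

Here $t_{ik}=\log(\pi d_k(x_i)^2)$ does not depend on $\beta$ or $\tau$, and missing neighbours contribute constants. The derivatives of $\Phi$ are $O(n)$, so we may differentiate under the sum and the integral. With $V:=\alpha\sum_{i,k}\chi'(\tau+t_{ik})$, we get

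$$\partial_\beta G=\mathbb E\,n,\qquad \partial_\tau G=\mathbb E\,n-\mathbb EV .$$

Let $\mathcal A:=\partial_\tau-Q\partial_\beta$. Then $\mathcal A^2\Phi=-\alpha\sum_{i,k}\chi''(\tau+t_{ik})\ge-qV-\varepsilon\alpha Nn$. Therefore

$$\mathcal A^2G=\mathbb E\,\mathcal A^2\Phi+\operatorname{Var}(\mathcal A\Phi)\ge q\,\partial_\tau G-Q\,\partial_\beta G. \tag{2}$$

Inequality (2) is linear in $G$ with constant coefficients, so it also holds for $e^{-\sigma}G(\beta,\sigma+\tau)$. As $\sigma\to\infty$, these functions converge to $e^\tau P(\beta)$, pointwise and locally boundedly. The limit thus satisfies (2) in the sense of distributions, which reads $P-2QP'+Q^2P''\ge qP-QP'$. Hence

$$Q^2P''-QP'\ge(q-1)P\ge0 .$$

So $e^{-\beta/Q}P'(\beta)$ is non-decreasing, and $P'(\beta_2-)\ge e^{(\beta_2-\beta_1)/Q}P'(\beta_1+)$ for $\beta_1<\beta_2$. Lemma A(ii) gives the bound.

For $\varphi_q$, set $w=(e^t/s_0)^q$. Then $\chi'=qwe^{-w}$ and $\chi''=q(1-w)\chi'\le\max(q,1)\chi'$.

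For the square bump, set $w=s_0e^{-t}$. Then $\chi'=we^{-w}$ and, for every $q\ge1$,

$$\chi''-q\chi'=w(w-1-q)e^{-w}\le e^{-q-1}\sup_{y\ge0}\bigl(y^2+(q+1)y\bigr)e^{-y}\le qe^{-q}.$$

The choice $q=1+\log(1+\alpha N)$ and $\varepsilon=qe^{-q}$ gives $Q\le2q$. ∎

### 3.2 Flat potentials

**Theorem 2.** *Suppose that $1-\varphi(r)=o(r^2)$ as $r\to0$. For every $N\ge1$ and every $\alpha>0$, there is an interval $I$ with $\lim_{W\to\infty}\overline S_W(I)<1$.*

*Proof.* Regard $f:=\Lambda-P$ as a function of $\Lambda\in(0,\infty)$. Lemma A(iii), with $\nu=\Lambda$, gives

$$0\le f\le\alpha\sum_{k\le N}\Lambda\,\mathbb E\Psi(Y_k/\Lambda),$$

where $Y_k$ has the Gamma$(k,1)$ distribution. The ratio $\Psi(s)/s$ is bounded and tends to $0$ as $s\to0$. By dominated convergence, $f\to0$ as $\Lambda\to\infty$.

Next, $f>0$. Indeed, $Z_W=e^{\Lambda|W|}\mathbb Ee^{-\alpha U}$, the expectation being for a Poisson process of intensity $\Lambda$. Tile $W$ by squares of side $3R$. Each tile, independently and with some probability $p_0>0$, contains exactly one point, lying in its open central square of side $R$. Such a point adds at least $N/2$ to $U$. Hence

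$$f\ge-(3R)^{-2}\log\bigl(1-p_0(1-e^{-\alpha N/2})\bigr)>0 .$$

A positive concave function on $(0,\infty)$ is non-decreasing and cannot tend to $0$. So $P$ is not convex in $\Lambda$. As $P$ is locally Lipschitz, there are points of differentiability $\beta_1<\beta_2$ with $e^{-\beta_2}P'(\beta_2)<e^{-\beta_1}P'(\beta_1)$. Apply Lemma A(ii) to $I=[\beta_1,\beta_2]$. ∎

Theorem 2 covers the step and the square bump. Together with Theorem 1, it also gives an exact dichotomy. For any $N$ and any $\alpha>0$, the potential $\varphi_q$ guarantees at least Poisson dispersion on every interval if and only if $q\le1$.

## 4. Attractive processes with almost no dispersion

We now show that $P$ can be almost linear in $\beta$ over an interval of length one. The intensity then hardly responds to the intercept, and this forces the variance to be small. The regime $N\to\infty$ is a mean-field limit in the spirit of Lebowitz and Penrose (1966). The trial configuration in (c) is the jittered sampling of discrepancy theory (Beck and Chen, 1987).

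**Theorem 3.** *Fix $\alpha>0$ and one of the potentials below. For all sufficiently large $N$, there is an interval $I_N$ of length $1/2$ such that $\limsup_{W\to\infty}\overline S_W(I_N)$ is at most*

*(a) $18/q$ for $\varphi_q$ with $q\ge8$;*

*(b) $C/\log N$ for the square bump;*

*(c) $CN^{-3/5}\log N$ for the step.*

*Here $C$ is an absolute constant.*

Parts (a) and (b) match Theorem 1 up to constant factors. By Markov's inequality, in every large window, $S_W(\beta)$ itself is at most three times the stated bound on more than half of $I_N$.

*Proof.* Take $N$ so large that $a:=\alpha N\ge2\log N$, and define

$$v:=\int_0^\infty\bigl(e^{-a\Psi(s)}-1/N\bigr)^+ds,\qquad \nu:=N/v. \tag{3}$$

Write $\Lambda=\nu e^b$, and regard $P$ as a function of $b$, which is a translate of $\beta$. Lemma B gives $P(b)\le\nu(1+b+2N^{-1}\log N)$ on $[-1,0]$. In each case we shall prove a matching bound

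$$P(b)\ge\nu(1+b-\delta_1),\qquad -1\le b\le0. \tag{4}$$

Put $\delta:=\delta_1+2N^{-1}\log N$. By convexity,

$$P'(-\tfrac14+)\le4\bigl(P(0)-P(-\tfrac14)\bigr)\le\nu(1+4\delta),$$

$$P'(-\tfrac34-)\ge4\bigl(P(-\tfrac34)-P(-1)\bigr)\ge\nu(1-4\delta).$$

Let $I_N$ correspond to $b\in[-3/4,-1/4]$. If $\delta\le1/8$, Lemma A(ii) yields

$$\limsup_{W\to\infty}\overline S_W(I_N)\le2\log\frac{1+4\delta}{1-4\delta}\le18\delta .$$

It remains to prove (4). By Lemma A(iii), it holds with

$$\delta_1=\frac1N\sum_{k=1}^N\mathbb E\,a\Psi(vY_k/N). \tag{5}$$

We use (5) for (a) and (b).

*(a)* Where the integrand of (3) is positive, $\Psi\le1/2$, and hence $\Psi(s)\ge\frac12(s/s_0)^q$. Substituting $s=s_0a^{-1/q}t$ and using dominated convergence, we find

$$a^{1/q}v/s_0\to\int_0^\infty e^{-t^q}dt=\Gamma(1+1/q)\le1 .$$

Also $\Psi(s)\le(s/s_0)^q$ and $\sum_{k\le N}\mathbb EY_k^q\sim N^{q+1}/(q+1)$. So $\delta_1\le1/(q+1)+o(1)$, and $\delta\le1/q$ for large $N$.

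*(b)* Put $\ell:=\log a$ and $s_*:=s_0/\ell$, so that $a\Psi(ts_*)=e^{\ell(1-1/t)}$. For large $N$ we have $\log\log N\le\ell/2$, so the integrand of (3) vanishes for $t\ge2$. On $[1,2]$ we have $1-1/t\ge(t-1)/2$. Hence

$$\frac v{s_*}\le1+\int_1^2\exp\bigl(-e^{\ell(t-1)/2}\bigr)dt\le1+\frac1\ell .$$

Since $1-1/t\le t-1$ for all $t>0$, the $k$-th term of the sum in (5) is at most

$$e^{-\ell}\,\mathbb Ee^{(\ell+1)Y_k/N}=e^{-\ell}\xi^k,\qquad \xi:=\Bigl(1-\frac{\ell+1}N\Bigr)^{-1}.$$

Summing the geometric series gives $\delta_1\le e^{-\ell}\xi^N/(\ell+1)=(e+o(1))/\log N$.

*(c)* Rescaling space only translates $\beta$, so we may assume $\pi R^2=1$. Then $v=1-1/N$ and $N\le\nu\le N+2$. Set

$$h:=N^{-1/5},\qquad y:=N^{2/5}\log N,\qquad j:=\lceil(N+y)h^2\rceil,\qquad \nu':=j/h^2 .$$

For large $N$ we have $N+y\le\nu'\le N+2y$.

Let $W$ be a union of square cells of side $h$, and restrict (1) to configurations with exactly $j$ points in each cell. Jensen's inequality and the bound $j!\le ej(j/e)^j$ give

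$$\frac{\log Z_W}{|W|}\ge\nu'\Bigl(1+\log\frac\Lambda{\nu'}\Bigr)-\frac{\log(ej)}{h^2}-\frac{\alpha\,\mathbb EU}{|W|}, \tag{6}$$

where the points are now independent and uniform in their cells.

Condition on the position $x$ of one point, at distance more than $R$ from $\partial W$. Its number of neighbours within distance $R$ is a sum of independent indicators, with mean at least $\nu'-1$. Only the $O(1/h)$ cells that meet the circle $\partial B(x,R)$ give non-constant indicators, so there are $O(j/h)=O(N^{4/5})$ of these. By Hoeffding's inequality, the point has fewer than $N$ neighbours with probability at most $e^{-c_0\log^2N}$, for an absolute $c_0>0$.

A point adds at most $N$ to $U$, and adds nothing if it has $N$ neighbours. As $W\to\infty$, the last term of (6) is therefore at most $\alpha N\nu'e^{-c_0\log^2N}$, which tends to $0$ with $N$. The middle term is $O(y)$. The first term equals

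$$\nu'(1+b)-\nu'\log(\nu'/\nu)\ge\nu(1+b)-O(y).$$

Thus (4) holds with $\delta_1=O(y/N)=O(N^{-3/5}\log N)$. ∎

## 5. Reversal of the $L$-function

We now fix $N$ and $z:=e^\beta$, and allow $\alpha$ to have either sign. Let $\mu$ be the probability measure with $\varphi(r)=\mu([r,\infty))$. For a Poisson variable $X$ with mean $m$, put

$$p(m):=\mathbb P(X=N-1),\qquad F(m):=\mathbb P(X\le N-1),\qquad c(m):=\theta\,m\,p(m)-2F(m).$$

Here $\theta:=1-3\sqrt3/(4\pi)\approx0.5865$ is the probability that two independent uniform points of the unit disc lie within distance $1$.

The ratio $F/p=\sum_{i=0}^{N-1}(N-1)\cdots(N-i)\,m^{-i}$ is non-increasing, and is at most $m/(m-N+1)$ for $m>N-1$. So $c$ changes sign exactly once, from negative to positive, at a point

$$m_N\le N-1+2/\theta<N+2.5 .$$

For example, $m_1\approx3.41$ and $m_2\approx4.22$.

**Theorem 4.** *Suppose that*

$$\int c(z\pi t^2)\,\mu(dt)>0. \tag{7}$$

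*For every $r_0<\infty$ there are $\alpha_0,d_0>0$, not depending on $W$, such that*

$$\alpha\,\Delta_W(x,r)<0\quad\text{whenever}\quad 0<|\alpha|\le\alpha_0,\quad 0<r\le r_0,\quad \operatorname{dist}(x,\partial W)\ge d_0 .$$

*(a) For the step, (7) means $z\pi R^2>m_N$, and the conclusion holds for all $r>0$ simultaneously. If instead $z\pi R^2<m_N$, then $\Delta_W(x,R)$ has the sign of $\alpha$ for small $|\alpha|$ and $x$ far from $\partial W$.*

*(b) For the square bump, (7) holds for all large $z$. When $N=2$, it holds as soon as $z\pi R^2\ge26$.*

*Proof.* Let $\Theta$ be the distribution function of the distance between two independent uniform points of the unit disc. Integrating Lemma C(i) over $B(x,r)$ gives $\Delta_W(x,r)=\alpha\,(H(r)+o(1)\,r^2)$, uniformly in $r\le r_0$, where

$$H(r)=\int\pi t^2\Bigl[2F(m)\min(r/t,1)^2-m\,p(m)\,\Theta(r/t)\Bigr]\mu(dt),\qquad m=z\pi t^2 .$$

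The function $\Theta$ is non-decreasing. The ratio $\Theta(\varrho)/\varrho^2$ is non-increasing, because it is proportional to the average over $B(0,\varrho)$ of the radially decreasing overlap area of two unit discs. Hence $\Theta(\varrho)\ge\theta\min(\varrho,1)^2$, with equality at $\varrho=1$.

Define $t_0$ by $z\pi t_0^2=m_N$. Since $c(z\pi t^2)$ has the sign of $t-t_0$,

$$H(r)\le-\pi\int\min(r,t)^2c(z\pi t^2)\,\mu(dt)\le-\pi\min(r,t_0)^2\int c(z\pi t^2)\,\mu(dt).$$

The ratio $r^2/\min(r,t_0)^2$ is bounded on $(0,r_0]$, so the first assertion follows.

*(a)* Here $\mu$ is the point mass at $R$. Take $r_0=2R$. Then $|\Delta_W(x,2R)|$ is at least a constant times $|\alpha|$. By Lemma C(ii), $\Delta_W(x,r)-\Delta_W(x,2R)=O(\alpha^2)$ uniformly in $r\ge2R$, so the sign persists. The converse follows from $H(R)=-\pi R^2c(z\pi R^2)$.

*(b)* In the variable $m$, the measure $\mu$ has distribution function $e^{-\kappa/m}$, where $\kappa=z\pi R^2\log2$. Let $c_1>0$ be the minimum of $c$ on $[2m_N,3m_N]$. Since $c\ge-2$, the integral in (7) is at least

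$$c_1\bigl(e^{-\kappa/(3m_N)}-e^{-\kappa/(2m_N)}\bigr)-2e^{-\kappa/m_N},$$

which is positive for large $\kappa$.

For $N=2$ we have $c(m)=(\theta m^2-2m-2)e^{-m}$. The integral is then $\kappa(\theta M_1-2M_0-2M_{-1})$, where $M_i:=\int_0^\infty m^{i-1}e^{-m-\kappa/m}dm$. The substitution $m\mapsto\kappa/m$ gives $M_{-1}=M_1/\kappa$. The Cauchy–Schwarz inequality then gives $M_0\le M_1/\sqrt\kappa$. The integral is thus at least $M_1(\theta\kappa-2\sqrt\kappa-2)$, which is positive for $\kappa\ge26\log2$. ∎

## 6. Discussion

The reversal has a simple cause. A positive coefficient penalises points that lack neighbours, but gives no extra reward for a surplus. When neighbourhoods are nearly saturated, its main effect is to fill sparse patches, and this evens out the pattern. The formula in Lemma C(i) shows the two competing terms: two nearby points help each other, but they also duplicate each other's help to third points.

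The agreement reported by Flint et al. therefore cannot become a general theorem for the square bump or the step, even with a single species. For the exponential potential and a positive coefficient, it does hold in the averaged, large-scale sense of Theorem 1. This is a reason to prefer potentials that are convex in $r^2$ when the sign of a fitted coefficient is to be interpreted.

Our results have several limits. Theorems 1 to 3 concern averages over the intercept, Theorem 3 needs large $N$, and Theorem 4 needs weak coupling. We do not claim that this mechanism explains the exceptions in the Barro Colorado Island data. Finally, Theorem 1 does not apply to the step, and we have not proved that the exponent $3/5$ is optimal.

## Supplementary material

### A. The pressure

**Lemma A.** *Let $\alpha\ge0$.*

*(i) The limit $P$ exists, is convex, satisfies $e^\beta\le P\le\Lambda$, and has positive one-sided derivatives.*

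*(ii) For $I=[\beta_1,\beta_2]$, every limit point of $|I|\,\overline S_W(I)$ as $W\to\infty$ lies between*

$$\log\frac{P'(\beta_2-)}{P'(\beta_1+)}\qquad\text{and}\qquad\log\frac{P'(\beta_2+)}{P'(\beta_1-)}.$$

*(iii) For every $\nu>0$, with $Y_k$ distributed as Gamma$(k,1)$,*

$$P\ge\nu\Bigl(1+\log\frac\Lambda\nu-\alpha\sum_{k=1}^N\mathbb E\Psi(Y_k/\nu)\Bigr).$$

*Proof.* (i) Since $0\le T\le N|\omega|$, we have $e^\beta|W|\le\log Z_W\le\Lambda|W|$. Adding points can only shorten the distances $d_k$, so $T$ is superadditive over disjoint configurations. If $W$ contains $n$ disjoint translates of a square $W'$, it follows that $\log Z_W\ge n\log Z_{W'}$. The limit therefore exists and equals the supremum. It is convex as a limit of convex functions. It is positive and tends to $0$ as $\beta\to-\infty$, so its derivatives are positive.

(ii) We have $S_W=\partial_\beta\log\mathbb E|\omega|$ and $\mathbb E|\omega|=\partial_\beta\log Z_W$. By convexity, the limit points of $\mathbb E|\omega|/|W|$ lie in $[P'(\beta-),P'(\beta+)]$.

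(iii) For a Poisson process of intensity $\nu$, we have $Z_W=e^{\nu|W|}\mathbb E[(\Lambda/\nu)^{|\omega|}e^{-\alpha U}]$. Apply Jensen's inequality. In the whole plane, $\nu\pi d_k^2$ has the law of $Y_k$. The Mecke formula and bounded convergence then give $\mathbb EU/|W|\to\nu\sum_k\mathbb E\Psi(Y_k/\nu)$. ∎

### B. An upper bound by counting maps

Let $\gamma(f)$ be the number of cycles of a map $f:\{1,\dots,n\}\to\{1,\dots,n\}$. We use the classical identity (Flajolet and Sedgewick, 2009, Section II.5)

$$\sum_{n\ge0}\frac{(te^{-t})^n}{n!}\sum_fw^{\gamma(f)}=(1-t)^{-w},\qquad 0\le t<1,\ w>0. \tag{8}$$

**Lemma B.** *Let $N\ge2$ and $a=\alpha N>\log N$. Define $v$ and $\nu$ by (3), and write $\Lambda=\nu e^b$. Then $P(b)\le\nu(1+b+2N^{-1}\log N)$ for $-1\le b\le0$.*

*Proof.* Put $J(x):=(e^{-a\Psi(\pi\|x\|^2)}-1/N)^+$, so that $0\le J\le1$ and $\int_{\mathbb R^2}J=v$. A missing neighbour has $\Psi=1$, and $e^{-a}<1/N$. By the inequality of arithmetic and geometric means, for each point $x_i$,

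$$\exp\Bigl(-\alpha\sum_{k\le N}\Psi(\pi d_k(x_i)^2)\Bigr)\le\frac1N\sum_{k\le N}e^{-a\Psi(\pi d_k(x_i)^2)}\le\frac1N\Bigl(1+\sum_{j\ne i}J(x_i-x_j)\Bigr).$$

Multiply over $i$ and expand. This gives a sum over maps $f$, where $f(i)=i$ selects the term $1$ and $f(i)=j\neq i$ selects $J(x_i-x_j)$.

In each cycle of $f$, bound one factor by $1$. The remaining factors are indexed by the edges of a forest with $\gamma(f)$ trees. Integrating from the leaves gives at most $|W|^{\gamma(f)}v^{n-\gamma(f)}$. Since $\Lambda v/N=e^b$,

$$Z_W\le\sum_n\frac{e^{bn}}{n!}\sum_f(|W|/v)^{\gamma(f)} .$$

Apply (8) with $t=1-1/N$, and define $b_0$ by $e^{b_0}=te^{-t}$. Then $-1-N^{-2}\le b_0<-1$ and

$$P(b_0)\le v^{-1}\log N=\nu N^{-1}\log N .$$

Also $P(0)\le\nu$, by Lemma A(i). For $b\in[-1,0]$, convexity gives

$$P(b)/\nu\le1+b/|b_0|+N^{-1}\log N\le1+b+N^{-2}+N^{-1}\log N .$$

Finally, $N^{-2}\le N^{-1}\log N$ for $N\ge2$. ∎

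### C. Pair correlation at weak coupling

We use two published results.

- For one unmarked species, $0\le D_xT\le6N$. This follows from Lemma 1 of the supplement to Flint et al. (2022), which bounds the change in the other points' terms by $5N$.
- Consider a lattice field whose Dobrushin matrix $\mathsf C$, defined by total variation distances, has row sums bounded away from $1$. Then $|\operatorname{Cov}(f,f')|\le\frac14\sum_{i,j}\delta_i(f)\,\mathsf D_{ij}\,\delta_j(f')$, where $\mathsf D=\sum_{k\ge0}\mathsf C^k$ and $\delta_i$ is the oscillation in coordinate $i$ (Föllmer, 1982; Georgii, 2011, Proposition 8.34).

**Lemma C.** *Fix $N$, $z$ and $\varphi$. Let $A_t(r)$ be the overlap area of two discs of radius $t$ whose centres are $r$ apart.*

*(i) As $\alpha\to0$ and $\operatorname{dist}(x,\partial W)\to\infty$, uniformly in $y\in W$,*

$$g_W(x,y)=1+\alpha\bigl(h(\|x-y\|)+o(1)\bigr),$$

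*where*

$$h(r):=\int\Bigl[2F(z\pi t^2)\mathbf 1\{r\le t\}-z\,p(z\pi t^2)A_t(r)\Bigr]\mu(dt).$$

*(ii) For the step, $\int_{W\setminus B(x,2R)}|g_W(x,y)-1|\,dy=O(\alpha^2)$ as $\alpha\to0$, uniformly in $W$ and $x$.*

*Proof.* The conditional intensity is $\lambda_x:=ze^{\alpha D_xT}=z(1+O(\alpha))$. The Georgii–Nguyen–Zessin formula (Møller and Waagepetersen, 2004) gives

$$\bigl(g_W(x,y)-1\bigr)\,\mathbb E\lambda_x\,\mathbb E\lambda_y=\mathbb E\bigl[\lambda_x\lambda_y(e^{\alpha D_xD_yT}-1)\bigr]+\operatorname{Cov}(\lambda_x,\lambda_y). \tag{9}$$

As $|D_xD_yT|\le6N$, it follows that $g_W(x,y)=1+\alpha\,\mathbb ED_xD_yT+O(\alpha^2)$, uniformly.

Let $E\subset W$ have bounded area, and condition on the points outside $E$. The points in $E$ then have a density proportional to $e^{\alpha Y}$ with respect to the Poisson process of intensity $z$, where $0\le Y\le6N|\omega\cap E|$. Their conditional law is therefore within $O(|\alpha|)$ of that Poisson law in total variation, whatever the outside configuration.

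*(i)* Suppose that each of twelve equal sectors of $B(x,\varrho)$ contains at least $N$ points. A point outside this disc is closer to the $N$ points in its sector than to $x$, so adding $x$ does not change its term in $T$. A point inside the disc has its $N$ nearest neighbours in $B(x,3\varrho)$. Both facts remain true after adding $y$. On this event, $D_xD_yT$ is therefore determined by $y$ and $\omega\cap B(x,3\varrho)$.

The Poisson probability of the event tends to $1$ as $\varrho\to\infty$. Together with the total variation bound, this shows that $\mathbb ED_xD_yT$ converges, uniformly in $y$, to its value under the Poisson process in the plane.

To compute that value, write $T=\int T_t\,\mu(dt)$. Here $T_t=\sum_{w\in\omega}\min(N,n_t(w))$, and $n_t(w)$ counts the points of $\omega\setminus\{w\}$ within distance $t$ of $w$. Then

$$D_xD_yT_t=\mathbf 1\{\|x-y\|\le t\}\bigl(\mathbf 1\{n_t(x)<N\}+\mathbf 1\{n_t(y)<N\}\bigr)-\sum_{w\in\omega\cap B(x,t)\cap B(y,t)}\mathbf 1\{n_t(w)=N-1\}.$$

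The Mecke formula gives $h$.

*(ii)* For the step, $D_xT$ depends only on $\omega\cap B(x,2R)$. The first term on the right of (9) therefore vanishes when $\|x-y\|>2R$.

Cut $W$ along a grid of mesh $3R$. The configurations in the cells form a Markov field with at most eight neighbours per cell. By the total variation bound, the non-zero entries of its Dobrushin matrix are $O(|\alpha|)$. For small $|\alpha|$, the row sums of $\mathsf D$ are thus at most $2$.

Each $\lambda_y$ depends on at most nine cells and has oscillation $O(|\alpha|)$. The covariance estimate gives $\int_W|\operatorname{Cov}(\lambda_x,\lambda_y)|\,dy=O(\alpha^2)$, and (9) completes the proof. ∎

## References

Beck, J. and Chen, W. W. L. (1987) *Irregularities of Distribution*. Cambridge University Press.

Dereudre, D. and Flimmel, D. (2024) Non-hyperuniformity of Gibbs point processes with short-range interactions. *Journal of Applied Probability*, **61**.

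Dereudre, D. and Renaud-Chan, C. (2026) First-order phase transition for Gibbs point processes with saturated interactions. arXiv:2602.11078.

Flajolet, P. and Sedgewick, R. (2009) *Analytic Combinatorics*. Cambridge University Press.

Flint, I., Golding, N., Vesk, P., Wang, Y. and Xia, A. (2022) The saturated pairwise interaction Gibbs point process as a joint species distribution model. arXiv:2205.03967.

Föllmer, H. (1982) A covariance estimate for Gibbs measures. *Journal of Functional Analysis*, **46**, 387–395.

Georgii, H.-O. (2011) *Gibbs Measures and Phase Transitions*, 2nd edn. De Gruyter.

Geyer, C. J. (1999) Likelihood inference for spatial point processes. In *Stochastic Geometry: Likelihood and Computation*. Chapman and Hall/CRC.

Ginibre, J. (1967) Rigorous lower bound on the compressibility of a classical system. *Physics Letters A*, **24**, 223–224.

Hansen, J.-P. and McDonald, I. R. (2013) *Theory of Simple Liquids*, 4th edn. Academic Press.

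Jansson, J. and Cronie, O. (2024) Comparison of Point Process Learning and its special case Takacs-Fiksel estimation. arXiv:2405.19523.

Lebowitz, J. L. and Penrose, O. (1966) Rigorous treatment of the van der Waals–Maxwell theory of the liquid–vapor transition. *Journal of Mathematical Physics*, **7**, 98–113.

Likos, C. N., Lang, A., Watzlawek, M. and Löwen, H. (2001) Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials. *Physical Review E*, **63**, 031206.

Møller, J. and Waagepetersen, R. P. (2004) *Statistical Inference and Simulation for Spatial Point Processes*. Chapman and Hall.

Rajala, T., Murrell, D. J. and Olhede, S. C. (2018) Detecting multivariate interactions in spatial point patterns with Gibbs models and variable selection. *Journal of the Royal Statistical Society, Series C*, **67**, 1237–1273.
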